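\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\fm}[1]{\mathcal{#1}}
\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\smin}{\sigma_{\min}^{+}}
\newcommand{\sblock}{\sigma_{\min,\mathrm{block}}^{+}}
\newcommand{\kblock}{\kappa_{\mathrm{block}}}
\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{The Optimal Order of the Smallest Block Singular Value\\
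for Tensor Kaczmarz Systems with Pairwise Independent Slices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error estimate of Mabiala and Tondji for the tensor greedy double block
extended Kaczmarz (TGDBEK) method contains two constants that range over all
row blocks of the system tensor: a block condition number $\kblock$, and the
inverse square $\gamma$ of the smallest nonzero block singular value. We ask
how good these constants can be. Consider real $N_1\times N_2\times N_3$
tensors, $N_1\ge N_2\ge2$, whose horizontal slices are pairwise independent
under the t-product, and put $\rho=N_1/N_2$. For slices of unit norm, we prove
that the least possible $\gamma$ is of order $\rho+\rho^2/N_3$, with absolute
constants, for all such sizes. We also prove that
$\kblock\le\frac{\pi}{2}\rho^{-2}$. The exponent $2$ is optimal for fixed
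$N_2$, whereas for $N_2\ge\rho^{11}$ the best possible $\kblock$ is of order
$\rho^{-3}$. Both constants can be removed from the error estimate, so these
bounds measure an improvement that is available on every such tensor. The
proofs rest on two matrix inequalities. Among any $m$ pairwise non-parallel
unit vectors, there is a linearly independent subset whose smallest singular
value is at most $\sqrt{\pi/2}\,n/m$ in $\R^n$, and at most $\sqrt{n/m}$
in $\C^n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the least-squares solution
$\fm X_*=\fm A^\dagger*\fm B$ of a tensor system
\begin{equation}\label{eq:system}
\fm A*\fm X=\fm B,\qquad
\fm A\in\R^{N_1\times N_2\times N_3},\quad
\fm B\in\R^{N_1\times K\times N_3},
\end{equation}
where $*$ is the t-product of Kilmer and Martin \cite{KM}. For matrices, the
randomized extended Kaczmarz method \cite{ZF} and its block version \cite{NZZ}
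reach this solution by alternating column and row projections. The analysis of
block methods usually starts from a fixed partition into well-conditioned
blocks \cite{NT}.

The TGDBEK method of Mabiala and Tondji \cite{MT} instead forms its blocks from
the current residual. Since these blocks are not known in advance, the analysis
in \cite{MT} takes the worst case over \emph{all} sets of horizontal slices.
This leads to two intrinsic parameters, $\kblock(\fm A)$ and $\sblock(\fm A)$,
and to the estimate \cite[Theorem~3.2]{MT}
\begin{equation}\label{eq:MT}
\|\fm X^{(k)}-\fm X_*\|_F^2\le\alpha^k\|\fm X^{(0)}-\fm X_*\|_F^2
+\gamma\sum_{l=1}^{k}\alpha^{k-l}\beta^{l}\,\|\fm A*\fm X_*\|_F^2,
\end{equation}
where $\alpha=1-\theta\,\kblock(\fm A)$ and $\gamma=\sblock(\fm A)^{-2}$.
Section~\ref{sec:prelim} recalls the definitions. An elementary observation,
Lemma~\ref{lem:free}, shows that \eqref{eq:MT} remains true when $\kblock$ is
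replaced by $1$ and $\gamma$ by $\gamma_0=\smin(\bcirc(\fm A))^{-2}$. How much
does this gain? One badly conditioned block is enough to make the gain large.
The harder question is whether a carefully designed tall tensor can have all of
its blocks well conditioned. Repeating an equation makes a system taller in a
trivial way, so we assume that no two horizontal slices are dependent under the
t-product. We call such tensors \emph{simple}. For $N_2\ge2$, almost every
tensor is simple.

Two lines of work treat related questions for an $m\times n$ matrix. The first
studies the smallest singular value over all square submatrices, which governs
the stability of phase retrieval \cite{BW}. For random matrices its exponential
decay rate is now known \cite{Sh,YWS}. A singular submatrix counts as zero
there, so upper bounds need only treat rows in general position. The parameters
of \cite{MT} ignore zero singular values. They reward exact dependencies, and
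our extremal examples are far from general position.

The second line bounds the number of pairwise non-parallel rows in terms of a
condition measure. The closest result is that of Dadush, Eisenbrand, Pinchasi,
Rothvoss and Singer \cite{DEPRS}. For real matrices of rank $n\ge4$ they proved
$m\le\pi n^4\kappa_{\rm circ}$, where $\kappa_{\rm circ}$ is the circuit
imbalance. The same bound follows for the larger Stewart--Todd measure
$\bar\chi$ \cite{St,To}, which is the reciprocal of the smallest block singular
value when the columns are orthonormal. Later bounds in terms of the circuit
imbalance and of subdeterminants are given in \cite{KL,PGTM}. All bounds in
terms of those two measures must allow $n(n+1)/2$ rows, because a totally
unimodular matrix can have that many. They therefore give no information when
$m/n$ is fixed and $n$ grows.

We prove bounds that depend on the aspect ratio. Let $\fm A$ be simple, with
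$N_1\ge N_2\ge2$ and $\rho=N_1/N_2$. Theorem~\ref{thm:main} and the examples
that follow it give these results.
\begin{itemize}
\item If the horizontal slices have unit norm, then
$\gamma\ge\frac1\pi(\rho+\rho^2/N_3)$. For every size, some such tensor has
$\gamma\le6(\rho+\rho^2/N_3)$. Longer tubes thus improve the optimal order
until $N_3$ reaches $\rho$, and not afterwards.
\item If $\fm A^\top*\fm A=\fm I$, then $\gamma_0=1$ but
$\gamma\ge\frac2\pi\rho^3$. This order is attained for every size.
\item We always have $\kblock\le\frac\pi2\rho^{-2}$, and the exponent is optimal
for fixed $N_2$. If $N_2\ge\rho^{11}$, the optimal order is $\rho^{-3}$. We do
not determine the optimal order between these two regimes.
\end{itemize}
A consequence for real matrices of full column rank with nonzero, pairwise
non-parallel rows is $\bar\chi\ge\sqrt{2/\pi}\,(m/n)^{3/2}$. This is optimal up
to a constant factor for all $m\ge n\ge2$. Our lower bounds concern the
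constants in \eqref{eq:MT}, and not the number of iterations that TGDBEK
actually performs.

Section~\ref{sec:prelim} fixes the notation and reduces the problem to Fourier
slices. Section~\ref{sec:main} proves the bounds, and
Section~\ref{sec:examples} constructs the matching tensors.
Section~\ref{sec:concl} lists open questions.

\section{Notations and preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $[m]=\{1,\dots,m\}$ and $\ii=\sqrt{-1}$. The Euclidean norm is
$\|\cdot\|$. The largest and the smallest nonzero singular value are
$\sigma_{\max}$ and $\smin$. For $J\subseteq[N_1]$, the tensor $\fm A_J$
consists of the horizontal slices $\fm A_{i,:,:}$ with $i\in J$. Similarly,
$\m M_J$ is a row submatrix of a matrix $\m M$. The block circulant matrix
$\bcirc(\fm A)$ has the frontal slices of $\fm A$ as its first block column,
and $\|\fm A\|_2=\sigma_{\max}(\bcirc(\fm A))$. Under $\bcirc$, the t-product,
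transpose and pseudoinverse become the usual matrix operations.

\subsubsection*{The intrinsic geometric parameters.}
Following \cite{MT}, and with minima over all nonempty $J\subseteq[N_1]$, put
\[
\sblock(\fm A)=\min_J\smin(\bcirc(\fm A_J)),\qquad
\kblock(\fm A)=\min_J
\frac{\smin(\bcirc(\fm A_J))^2}{\sigma_{\max}(\bcirc(\fm A_J))^2}.
\]
TGDBEK starts from $\fm X^{(0)}=\fm O$ and $\fm Z^{(0)}=\fm B$. At step $k$ it
selects the sets $U_k$ and $J_k$ of lateral and horizontal slices whose
normalized squared residual is at least a fraction $\eta\in(0,1]$ of the
largest one. The updates are
\begin{align}
\fm Z^{(k+1)}&=\fm Z^{(k)}
-\fm A_{:,U_k,:}*\fm A_{:,U_k,:}^\dagger*\fm Z^{(k)},\label{eq:z}\\
\fm X^{(k+1)}&=\fm X^{(k)}+\fm A_{J_k}^\dagger*
\bigl(\fm B-\fm Z^{(k+1)}-\fm A*\fm X^{(k)}\bigr)_{J_k}.\label{eq:x}
\end{align}
Let $\fm E^{(k)}=\fm X^{(k)}-\fm X_*$ and
$\fm P_k=\fm A_{J_k}^\dagger*\fm A_{J_k}$. The remaining constants in
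\eqref{eq:MT} are
\[
\theta=\inf_{k}\frac{\|\fm P_k*\fm E^{(k)}\|_F^2}{\|\fm E^{(k)}\|_F^2},\qquad
\beta=1-\eta\,\frac{\smin(\bcirc(\fm A))^2}{\|\bcirc(\fm A)\|_F^2},
\]
where we read $0/0$ as $1$. We neither use nor assert that $\theta$ is
positive.

\subsection{Tensor and matrix preliminaries}

The Fourier slices of $\fm A$ are the matrices
$\widehat{\m A}_\omega=\sum_{k=1}^{N_3}e^{-2\pi\ii\omega(k-1)/N_3}\fm A_{:,:,k}$,
with $\omega$ taken modulo $N_3$.

\medskip\noindent
\textbf{Fact 1.} \cite{KM} For every $J$, the matrix $\bcirc(\fm A_J)$ is
unitarily equivalent to the block diagonal matrix with blocks
$(\widehat{\m A}_\omega)_J$. In particular,
$\sum_\omega\|(\widehat{\m A}_\omega)_J\|_F^2=N_3\|\fm A_J\|_F^2$. A family of
complex matrices is the family of Fourier slices of a real tensor exactly when
$\widehat{\m A}_{-\omega}$ is the complex conjugate of $\widehat{\m A}_\omega$
for all $\omega$. Thus $\widehat{\m A}_0$ is real.

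\begin{definition}
A real or complex matrix is \emph{simple} if its rows are nonzero and pairwise
non-parallel. A tensor is \emph{simple} if all of its Fourier slices are simple.
\end{definition}

For $N_1\ge2$, this says that $u*\fm A_{i,:,:}+v*\fm A_{j,:,:}=\fm O$, with
$i\ne j$ and tubes $u,v$, forces $u=v=0$. If $N_2\ge2$, the tensors that are
not simple lie in the zero set of a nonzero polynomial.

Let $\m M$ be a matrix over $\R$ or $\C$ with nonzero rows $a_1,\dots,a_m$. We
call $J\subseteq[m]$ \emph{independent} if the rows $a_j$, $j\in J$, are
linearly independent. We write
\begin{gather*}
s(\m M)=\min_{J\ne\emptyset}\smin(\m M_J),\qquad
\kappa(\m M)=\min_{J\ne\emptyset}
\frac{\smin(\m M_J)^2}{\sigma_{\max}(\m M_J)^2},\\
\tau(\m M)=\min\Bigl\{\Bigl\|\sum_{j\in J}c_ja_j\Bigr\|:
J\text{ independent},\ \|c\|_1=1\Bigr\}>0,
\end{gather*}
where the coefficients $c_j$ belong to the field in question. By Fact~1, a
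simple tensor satisfies
\begin{equation}\label{eq:reduce}
\sblock(\fm A)=\min_\omega s(\widehat{\m A}_\omega),\qquad
\kblock(\fm A)\le\kappa(\widehat{\m A}_0).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $\m M$ have rank $r$ and nonzero rows $a_1,\dots,a_m$.
\begin{enumerate}
\item[(i)] $s(\m M)$ is the largest $s$ such that
$\|\sum_{j\in J}c_ja_j\|\ge s\|c\|$ for all independent $J$ and all $c$. In
particular, $s(\m M)\le\sqrt r\,\tau(\m M)$.
\item[(ii)] Let $\widetilde{\m M}$ have rows $a_i/\|a_i\|$. Then
$s(\widetilde{\m M})^2\ge\kappa(\m M)$. If all $\|a_i\|\le1$, then also
$s(\widetilde{\m M})\ge s(\m M)$.
\item[(iii)] Let $\m M$ be real, and let $\Pi$ be the orthogonal projector onto
the orthogonal complement of the rows indexed by a set $S$. If the vectors
$\Pi a_j$, $j\in J$, are linearly independent, then
$\smin(\m M_{S\cup J})\le\smin(\m M_J\Pi)$.
\end{enumerate}
\end{lemma}

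\begin{proof}
(i) Let $I$ be a maximal independent subset of $J$. Then
$\m M_J^*\m M_J\succeq\m M_I^*\m M_I$, and the two matrices have the same
kernel. Hence $\smin(\m M_J)\ge\smin(\m M_I)$, so independent sets attain the
minimum defining $s(\m M)$. This gives the first claim, and
$\|c\|_1\le\sqrt r\|c\|$ gives the second.

(ii) For independent $J$ we have
$\smin(\m M_J)\le\max_{j\in J}\|a_j\|\cdot\smin(\widetilde{\m M}_J)$, and
$\max_{j\in J}\|a_j\|\le\sigma_{\max}(\m M_J)$.

(iii) Choose a unit vector $x$ in the span of the $\Pi a_j$, $j\in J$, with
$\|\m M_J\Pi x\|=\smin(\m M_J\Pi)$. It lies in the row space of
$\m M_{S\cup J}$, and it satisfies $\m M_Sx=0$ and $\Pi x=x$.
\end{proof}

The cubic bound on $\kblock$ uses one result from matroid theory, due to
Kardo\v{s}, Kr\'al', Liebenau and Mach. It says that the branch-depth is at most
the square of the length of a longest circuit. We state it for vectors. A
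\emph{circuit} is a minimal linearly dependent subfamily.

\medskip\noindent
\textbf{Fact 2.} \cite[Section~3]{KKLM} Let $E$ be a finite family of nonzero
vectors of rank $r$ in which every circuit has at most $\ell$ elements, where
$\ell\ge1$. Then there are a rooted tree with $r$ edges and depth at most
$\ell^2$, and a map $f$ from $E$ to its vertices, with the following property.
The rank of each $S\subseteq E$ is at most the number of edges in the union of
the paths from the root to the vertices of $f(S)$.

\section{Bounds on the block constants}\label{sec:main}

We first record the observation that turns bounds on the block constants into
improvements of \eqref{eq:MT}.

\begin{lemma}[An Estimate without Block Constants]\label{lem:free}
The estimate \eqref{eq:MT} holds with $\alpha$ replaced by $1-\theta$ and
$\gamma$ replaced by $\gamma_0=\smin(\bcirc(\fm A))^{-2}$.
\end{lemma}

\begin{proof}
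Put $\fm B^\perp=\fm B-\fm A*\fm X_*$. By \eqref{eq:z} and induction,
$\fm Z^{(k+1)}-\fm B^\perp$ lies in the range of $\fm A$. It therefore equals
$\fm A*\fm Y$ for a tensor $\fm Y$ with
\[
\|\fm Y\|_F^2\le\gamma_0\|\fm Z^{(k+1)}-\fm B^\perp\|_F^2
\le\gamma_0\beta^{k+1}\|\fm A*\fm X_*\|_F^2 .
\]
The second inequality is \cite[Lemma~3.1]{MT}, by which each step contracts
$\|\fm Z^{(k)}-\fm B^\perp\|_F^2$ by the factor $\beta$. Now \eqref{eq:x} reads
$\fm E^{(k+1)}=(\fm I-\fm P_k)*\fm E^{(k)}-\fm P_k*\fm Y$. Since $\fm P_k$ is an
orthogonal projector,
$\|\fm E^{(k+1)}\|_F^2\le(1-\theta)\|\fm E^{(k)}\|_F^2+\|\fm Y\|_F^2$.
Iterating proves the claim.
\end{proof}

Real and complex Fourier slices need different arguments. In the real case the
rows cut space into cones. If all blocks are well conditioned, every cone is
wide, and wide cones have little boundary. Estimates of this kind were used for
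the normal cones of a polyhedron in \cite{BDEHN,DH}. We apply the idea to a
hyperplane arrangement, whose total boundary is known exactly.

\begin{lemma}[Real Slices]\label{lem:real}
A simple real matrix $\m M$ of rank $r$ with rows $a_1,\dots,a_m$ satisfies
\[
\tau(\m M)\sum_{i=1}^m\frac1{\|a_i\|}\le\sqrt{\frac{\pi r}{2}},
\qquad\text{and hence}\qquad
s(\m M)\sum_{i=1}^m\frac1{\|a_i\|}\le\sqrt{\frac\pi2}\;r .
\]
\end{lemma}

\begin{proof}
If $r=1$, then $m=1$ and the claim is clear. Let $r\ge2$, identify the row
space with $\R^r$, and write $\tau=\tau(\m M)$. The hyperplanes
$H_i=a_i^\perp$ are distinct. Each component of the complement of their union
is an open cone
$C=\{x:\varepsilon_i\langle a_i,x\rangle>0\text{ for all }i\}$, with signs
$\varepsilon_i=\pm1$.

Fix $C$, and let $p$ be the point of $\conv\{\varepsilon_ia_i:i\in[m]\}$
nearest to the origin. Since $C$ is nonempty, $p\ne0$. By minimality,
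$\langle p,\varepsilon_ia_i\rangle\ge\|p\|^2$ for all $i$, and $p$ is a convex
combination of points $\varepsilon_ia_i$ for which equality holds. By
Carath\'eodory's theorem these points can be taken affinely independent. They
lie in an affine hyperplane that misses the origin, so they are linearly
independent. Hence $\|p\|\ge\tau$, and the unit vector $v=p/\|p\|$ satisfies
\[
\langle v,\varepsilon_ia_i\rangle\ge\tau\qquad\text{for all }i\in[m].
\]

Let $\phi$ be the standard Gaussian density on $\R^r$. We apply the divergence
theorem to the field $\phi(x)v$ on $C$, which is permitted by the decay of
$\phi$. The inward unit normal on $\partial C\cap H_i$ is
$\varepsilon_ia_i/\|a_i\|$. These pieces of the boundary overlap in sets of
surface measure zero, because the $H_i$ are distinct. Since
$\nabla\phi(x)=-x\phi(x)$, we obtain
\[
\sum_{i=1}^m\frac{\tau}{\|a_i\|}\int_{\partial C\cap H_i}\phi
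\le\sum_{i=1}^m\frac{\langle v,\varepsilon_ia_i\rangle}{\|a_i\|}
\int_{\partial C\cap H_i}\phi
=\int_C\langle v,x\rangle\phi(x)\,dx
\le\int_C\|x\|\phi(x)\,dx .
\]
Now sum over all $C$. Almost every point of $H_i$ lies on the boundary of
exactly two cones, and $\int_{H_i}\phi=(2\pi)^{-1/2}$. Therefore
\[
\sqrt{\frac2\pi}\;\tau\sum_{i=1}^m\frac1{\|a_i\|}
\le\int_{\R^r}\|x\|\phi(x)\,dx\le\sqrt r .
\]
The bound on $s(\m M)$ follows from Lemma~\ref{lem:basic}(i).
\end{proof}

Complex hyperplanes do not separate space, so this proof does not apply to the
other Fourier slices. We use induction on the rank instead, projecting along a
well-chosen row as in \cite{DEPRS}. A projection merges rows, and counting the
survivors loses a factor at every step. We avoid this loss by giving each
merged class a weight, which is the mean radius of a planar convex set.

\begin{lemma}[Complex Slices]\label{lem:complex}
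A simple complex matrix $\m M$ of rank $r$ with rows $a_1,\dots,a_m$ satisfies
\[
\tau(\m M)^2\sum_{i=1}^m\frac1{\|a_i\|^2}\le1,
\qquad\text{and hence}\qquad
s(\m M)^2\sum_{i=1}^m\frac1{\|a_i\|^2}\le r .
\]
Both bounds are equalities when the rows are orthonormal.
\end{lemma}

\begin{proof}
Put $w_i=\|a_i\|^{-2}$ and $W=\sum_iw_i$. We show by induction on $r$ that
there is a nonzero combination $y$ of independent rows whose coefficients have
$\ell_1$-norm at least $\sqrt W\|y\|$. For $r=1$ take $y=a_1$. Let $r\ge2$.

\smallskip
\emph{Step 1: the weights.}
A \emph{plane} is a two-dimensional subspace $L$ spanned by two rows. We write
$i\in L$ if $a_i\in L$. Every pair of distinct rows lies in exactly one plane.
Fix a plane $L$ and $i\in L$, and choose a unit vector $u\in L$ orthogonal to
$a_i$. For each $j\in L$ with $j\ne i$, there are unique numbers
$\lambda_j\ne0$ and $z_j$ such that
\begin{equation}\label{eq:lift}
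u=\lambda_ja_j+z_ja_i .
\end{equation}
Let $\Gamma\subset\C$ be the convex hull of the closed discs with centres $z_j$
and radii $|\lambda_j|$. Its support function and its mean radius are
\[
h(\varphi)=\max_j\bigl(|\lambda_j|+\re(e^{-\ii\varphi}z_j)\bigr),\qquad
R_{i,L}=\frac1{2\pi}\int_0^{2\pi}h(\varphi)\,d\varphi>0 .
\]
By Cauchy's formula, $\Gamma$ has perimeter $2\pi R_{i,L}$. By the
isoperimetric inequality, its area is at most $\pi R_{i,L}^2$.

\smallskip
\emph{Step 2: a packing inequality in each plane.}
We claim that
\begin{equation}\label{eq:plane}
\sum_{i\in L}w_iR_{i,L}^2\ \ge\
\Bigl(\sum_{i\in L}w_i\Bigr)^2-\sum_{i\in L}w_i^2 .
\end{equation}
Let $g$ be a standard complex Gaussian linear functional on $L$. For $i\in L$,
let $F_i$ be the event that $|g(a_i)|<|g(a_j)|$ for all other $j\in L$. These
events are disjoint. Fix $i$ and put $\zeta=g(u)/g(a_i)$. By \eqref{eq:lift},
\[
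\zeta-z_j=\lambda_j\,g(a_j)/g(a_i).
\]
Thus, almost surely, $F_i$ can fail only if $\zeta\in\Gamma$.

The variable $\xi=\|a_i\|\zeta$ is a quotient of two independent standard
complex Gaussians, so its density is $\pi^{-1}(1+|\xi|^2)^{-2}$. This density
decreases with $|\xi|$. A set of area at most $\pi t^2$ therefore has
probability at most that of the centred disc of radius $t$, which is
$t^2/(1+t^2)$. Applying this to the set $\|a_i\|\Gamma$, with
$t^2=R_{i,L}^2/w_i$, gives $\mathbb P(F_i)\ge w_i/(w_i+R_{i,L}^2)$. These
probabilities sum to at most $1$. By the Cauchy--Schwarz inequality,
\[
\Bigl(\sum_{i\in L}w_i\Bigr)^2
\le\sum_{i\in L}\frac{w_i}{w_i+R_{i,L}^2}\cdot\sum_{i\in L}w_i(w_i+R_{i,L}^2)
\le\sum_{i\in L}w_i(w_i+R_{i,L}^2),
\]
which is \eqref{eq:plane}.

\smallskip
\emph{Step 3: the choice of a row.}
The right-hand side of \eqref{eq:plane} is the sum of $w_iw_j$ over ordered
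pairs of distinct rows in $L$. Summing over all planes gives
\[
\sum_{i=1}^mw_i\Bigl(w_i+\sum_{L\ni i}R_{i,L}^2\Bigr)\ge W^2 .
\]
We can therefore fix an index $i$ such that
\begin{equation}\label{eq:choice}
w_i+W'\ge W,\qquad\text{where } W'=\sum_{L\ni i}R_{i,L}^2 .
\end{equation}
For each plane $L\ni i$, write $u_L$, $h_L$ and $R_L$ for the objects of
Step~1. The vectors $u_L/R_L$ are pairwise non-parallel and have rank $r-1$.
Their inverse squared norms sum to $W'$. By induction there is a nonzero
combination $y'=\sum_{L\in\fm J}c_Lu_L/R_L$, with $(u_L)_{L\in\fm J}$
independent, such that $\|c\|_1\ge\sqrt{W'}\|y'\|$. We scale it so that
$\|y'\|^2=W'$. Then $\|c\|_1\ge W'$.

\smallskip
\emph{Step 4: lifting the combination.}
We may assume that all $c_L$ are nonzero. The mean over $\varphi$ of
$\sum_{L\in\fm J}|c_L|\,h_L(\varphi-\arg c_L)/R_L$ equals $\|c\|_1$. Hence
there are an angle $\varphi$ and indices $j(L)\in L$, different from $i$, with
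\begin{equation}\label{eq:align}
\sum_{L\in\fm J}
\frac{|c_L\lambda_{j(L)}|+\re\bigl(e^{-\ii\varphi}c_Lz_{j(L)}\bigr)}{R_L}
\ge\|c\|_1\ge W' .
\end{equation}
Set $y=y'+w_ie^{\ii\varphi}a_i$. Since $y'\perp a_i$, we have
$\|y\|^2=W'+w_i$. By \eqref{eq:lift},
\[
y=\sum_{L\in\fm J}\frac{c_L\lambda_{j(L)}}{R_L}\,a_{j(L)}
+\Bigl(w_ie^{\ii\varphi}+\sum_{L\in\fm J}\frac{c_Lz_{j(L)}}{R_L}\Bigr)a_i .
\]
The rows in this sum are independent, because the projections
$u_L/\lambda_{j(L)}$ of the $a_{j(L)}$ onto $a_i^\perp$ are independent. Bound
the last coefficient $b$ from below by $|b|\ge\re(e^{-\ii\varphi}b)$. By
\eqref{eq:align} and \eqref{eq:choice}, the coefficients then have
$\ell_1$-norm at least
\[
W'+w_i=\|y\|^2\ge\sqrt W\,\|y\| .
\]
This completes the induction. The bound on $s(\m M)$ follows from
Lemma~\ref{lem:basic}(i). For orthonormal rows, $s=1$ and $\tau=m^{-1/2}$.
\end{proof}

For the cubic bound on $\kappa$, we need a single block with both a small and a
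large singular value. The large one will come from many rows of low total rank.
The next lemma ensures that most rows stay non-parallel when those rows are
projected out. A \emph{direction} is a one-dimensional subspace.

\begin{lemma}[Directions Lost in One Projection]\label{lem:loss}
Let $\m M$ be a simple real matrix with $m$ unit rows, and let $s=s(\m M)$. For
every row $a$, the nonzero projections of the rows onto $a^\perp$ determine at
least $m-1-\pi s^{-4}$ distinct directions.
\end{lemma}

\begin{proof}
These directions correspond to the planes $L$ spanned by $a$ and another row.
If $L$ contains $l_L$ rows other than $a$, then the number of directions is
$m-1-N$, where $N=\sum_L(l_L-1)$. Assume that $N\ge1$, and consider only the
planes with $l_L\ge2$. There are at most $N$ of them.

As in \eqref{eq:lift}, write a unit vector $u_L\in L\cap a^\perp$ as
$u_L=\lambda_ja_j+z_ja$. Here $|\lambda_j|=\|u_L-z_ja\|\ge1$. For two distinct
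rows $a_j,a_k\ne a$ in $L$, Lemma~\ref{lem:basic}(i) gives
\[
|z_j-z_k|=\|\lambda_ja_j-\lambda_ka_k\|\ge\sqrt2\,s .
\]
So the spread $d_L=\max_jz_j-\min_jz_j$ is at least $\sqrt2\,s(l_L-1)$.

Apply Lemma~\ref{lem:real} to the vectors $u_L/d_L$, whose rank is at most $N$.
It gives a combination $y=\sum_Lc_Lu_L/d_L$ of independent vectors with
$\|c\|_1=1$ and
\[
\|y\|\le\frac{\sqrt{\pi N/2}}{\sum_Ld_L}\le\frac1{2s}\sqrt{\frac\pi N}.
\]
Choose any row $a_{j(L)}\ne a$ in each plane of this combination. Then $y$ is a
combination of the independent rows $a$ and $a_{j(L)}$, and the coefficient of
$a$ is $\sum_Lc_Lz_{j(L)}/d_L$. By Lemma~\ref{lem:basic}(i), its modulus is at
most $\|y\|/s$. Over all choices of the $j(L)$, the largest and the smallest
value of this coefficient differ by $\|c\|_1=1$. Hence
$1\le2\|y\|/s\le s^{-2}\sqrt{\pi/N}$, that is, $N\le\pi s^{-4}$.
\end{proof}

\begin{lemma}[A Cubic Bound]\label{lem:cubic}
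Every simple matrix $\m M\in\R^{m\times n}$ satisfies
\[
\kappa(\m M)\le\max\bigl\{48\pi(n/m)^3,\ (160/m)^{1/4}\bigr\}.
\]
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(\m M)\le1$ and $\rho=m/n$, and assume that
$m\ge160\kappa^{-4}$. We must show that $\kappa\le48\pi\rho^{-3}$. Let $\mu$ be
a median of the row norms. Then each of the sets $E^+=\{i:\|a_i\|\ge\mu\}$ and
$E^-=\{i:\|a_i\|\le\mu\}$ has at least $m/2$ elements. By
Lemma~\ref{lem:basic}(ii), the row-normalized matrix satisfies
$s(\widetilde{\m M})^2\ge\kappa$.

\smallskip
\emph{A block with a large singular value.}
Take the linear relation on a circuit of $l$ normalized rows, scaled so that
its smallest coefficient has modulus $1$. Removing that term leaves a
combination of independent rows of norm $1$. Hence $\kappa(l-1)\le1$ by
Lemma~\ref{lem:basic}(i), and $l\le2/\kappa$. Fact~2, applied to the rows in
$E^+$, now gives a tree with at most $n$ edges and depth at most
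$D=\lfloor2/\kappa\rfloor^2$.

List the vertices of the tree in depth-first preorder, and cut the list into at
most $n/D+1$ intervals of at most $D$ vertices each. An ancestor of a vertex in
an interval either lies in that interval or is an ancestor of its first vertex.
So the root paths of one interval use at most $2D$ edges. Let $S\subseteq E^+$
be the largest of the preimages of the intervals under $f$. Then
$\rank\m M_S\le\min\{2D,n\}$, and
\begin{equation}\label{eq:large}
\sigma_{\max}(\m M_S)^2\ge\frac{\|\m M_S\|_F^2}{\rank\m M_S}
\ge\frac{\mu^2m/2}{(n/D+1)\min\{2D,n\}}\ge\frac{\mu^2\rho}{6}.
\end{equation}

\smallskip
\emph{Adding a small singular value.}
Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the
rows in $S$. Starting from $\widetilde{\m M}$, we carry out $\Pi$ by projecting
along one current row at a time. This takes $\rank\m M_S\le8\kappa^{-2}$ steps.
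After each step we keep one normalized row for each direction. By
Lemma~\ref{lem:basic}(ii) and (iii), every intermediate matrix has
$s^2\ge\kappa$. By Lemma~\ref{lem:loss}, each step loses at most
$1+\pi\kappa^{-2}\le5\kappa^{-2}$ directions. The total loss is at most
$40\kappa^{-4}\le m/4$.

Thus at least $3m/4$ rows of $\m M$ have nonzero and pairwise non-parallel
projections $\Pi a_i$. At least $m/4$ of them belong to $E^-$, and their
projections have norm at most $\mu$. Lemma~\ref{lem:real} gives a set $J$ of
these rows, with independent projections, such that
\[
\smin(\m M_J\Pi)^2\le\frac\pi2\Bigl(\frac{4\mu n}{m}\Bigr)^2
=\frac{8\pi\mu^2}{\rho^2}.
\]
By Lemma~\ref{lem:basic}(iii), the same bound holds for
$\smin(\m M_{S\cup J})^2$. Since
$\sigma_{\max}(\m M_{S\cup J})\ge\sigma_{\max}(\m M_S)$, dividing by
\eqref{eq:large} gives $\kappa\le48\pi\rho^{-3}$.
\end{proof}

\begin{theorem}[Limits on the Block Constants of TGDBEK]\label{thm:main}
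Let $\fm A\in\R^{N_1\times N_2\times N_3}$ be simple, with $N_1\ge N_2\ge2$.
Put $\rho=N_1/N_2$ and $\gamma=\sblock(\fm A)^{-2}$.
\begin{enumerate}
\item[(a)] If $\|\fm A\|_F^2=N_1$, in particular if the horizontal slices have
unit norm, then
\[
\gamma\ge\frac{\frac2\pi\rho^2+(N_3-1)\rho}{N_3}
\ge\frac1\pi\Bigl(\rho+\frac{\rho^2}{N_3}\Bigr).
\]
\item[(b)] $\gamma\,\|\fm A\|_2^2\ge\frac2\pi\rho^3$. In particular, if
$\fm A^\top*\fm A=\fm I$, then $\gamma/\gamma_0\ge\frac2\pi\rho^3$.
\item[(c)] $\kblock(\fm A)\le\frac\pi2\rho^{-2}$.
\item[(d)] If $N_2\ge\rho^{11}$, then $\kblock(\fm A)\le48\pi\rho^{-3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Jensen's inequality, the rows of a Fourier slice $\widehat{\m A}_\omega$
satisfy
\[
\sum_i\|a_i\|^{-1}\ge\frac{N_1^{3/2}}{\|\widehat{\m A}_\omega\|_F},\qquad
\sum_i\|a_i\|^{-2}\ge\frac{N_1^{2}}{\|\widehat{\m A}_\omega\|_F^2}.
\]
Each slice has rank at most $N_2$, and
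$s(\widehat{\m A}_\omega)^2\ge1/\gamma$ by \eqref{eq:reduce}.
Lemmas~\ref{lem:real} and \ref{lem:complex} therefore give
\begin{equation}\label{eq:energy}
\gamma\|\widehat{\m A}_0\|_F^2\ge\frac2\pi N_1\rho^2,\qquad
\gamma\|\widehat{\m A}_\omega\|_F^2\ge N_1\rho\quad(\omega\ne0).
\end{equation}
Summing over $\omega$ and using Fact~1 proves the first inequality in (a). The
second follows from $\rho^2\ge\rho$ if $N_3=1$, and from $N_3-1\ge N_3/2$
otherwise.

For (b), insert $\|\widehat{\m A}_0\|_F^2\le N_2\|\fm A\|_2^2$ into
\eqref{eq:energy}. If $\fm A^\top*\fm A=\fm I$, then $\|\fm A\|_2=\gamma_0=1$.

For (c), let $\widetilde{\m M}$ be the row normalization of
$\widehat{\m A}_0$. By \eqref{eq:reduce}, Lemma~\ref{lem:basic}(ii) and
Lemma~\ref{lem:real},
\[
\kblock(\fm A)\le\kappa(\widehat{\m A}_0)\le s(\widetilde{\m M})^2
\le\tfrac\pi2\rho^{-2}.
\]
For (d), the hypothesis gives $N_1\ge\rho^{12}$, so
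$(160/N_1)^{1/4}\le4\rho^{-3}$. Now apply Lemma~\ref{lem:cubic} to
$\widehat{\m A}_0$.
\end{proof}

\begin{remark}
Parts (b)--(d) use only that $\widehat{\m A}_0$, the sum of the frontal slices,
is simple. Some such assumption is needed: $\rho$ stacked copies of the
identity tensor have $\gamma=1$ and $\kblock=1/\rho$.
\end{remark}

\begin{remark}
The dense experiment in \cite[Example~4.1]{MT} with $N_1=500$ and $N_2=20$
reaches relative squared error $10^{-5}$ in $23$ iterations. By (c), every
simple tensor of this shape has $\alpha>0.99748$. For none of them can
\eqref{eq:MT} certify that accuracy in fewer than $4500$ iterations.
\end{remark}

\begin{remark}\label{rem:chi}
Let $\m M\in\R^{m\times n}$ be simple and of rank $n$. Its Stewart--Todd
measure \cite{St,To,OL} is $\bar\chi(\m M)=\max_J\|\m M\m M_J^{-1}\|_2$, where
$\m M_J$ ranges over the invertible row submatrices. If $\m M=\m Q\m T$ is a
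thin QR factorization, then $\m Q$ is simple and $\bar\chi(\m M)=1/s(\m Q)$.
For $n\ge2$, part (b) with $N_3=1$ gives
\[
\bar\chi(\m M)\ge\sqrt{2/\pi}\,(m/n)^{3/2},
\qquad\text{that is,}\qquad
m\le(\pi/2)^{1/3}\,n\,\bar\chi(\m M)^{2/3}.
\]
This improves the bound $m\le\pi n^4\bar\chi$ of \cite{DEPRS} in both
exponents. Example~\ref{ex:orth} below has $\bar\chi\le(3m/2n)^{3/2}$ for all
$m\ge n\ge2$.
\end{remark}

\section{Extremal examples}\label{sec:examples}

Fix any $N_1\ge N_2\ge2$ and $N_3\ge1$. We first build two simple
$N_1\times N_2$ matrices with unit rows. Split the coordinates into
$p=\lfloor N_2/2\rfloor$ pairs. If $N_2$ is odd, use the last coordinate vector
as one row. Distribute the remaining rows as evenly as possible among the $p$
coordinate planes. Each plane receives $q$ rows, where $2\le q\le3\rho$.
Indeed, $q\le2\rho+1$ if $N_2$ is even, and
$q\le(N_1-2)/p+1=2\rho+1+(\rho-2)/p$ if $N_2$ is odd.

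For a matrix of this form, $s$ is the least of the values of $s$ on the planes.
On one plane, Lemma~\ref{lem:basic}(i) shows that $s^2$ is the minimum of
$1-|\langle a_i,a_j\rangle|$ over pairs of distinct rows.

The real matrix $\m M_{\R}$ uses in each plane the rows
\begin{equation}\label{eq:fan}
\bigl(\cos(\pi j/q),\ \sin(\pi j/q)\bigr),\qquad j=0,\dots,q-1 .
\end{equation}
On that plane, $s^2=1-\cos(\pi/q)\ge4/q^2$.

The complex matrix $\m M_{\C}$ uses in each plane $q$ unit vectors of $\C^2$
with $|\langle a_i,a_j\rangle|^2\le1-1/q$ for $i\ne j$. They can be chosen one
at a time. Indeed, for a uniformly random unit vector $b\in\C^2$, the number
$|\langle a_i,b\rangle|^2$ is uniform on $[0,1]$, so fewer than $q$ vectors
exclude a set of probability less than $1$. On that plane, $s^2\ge1/(2q)$.
Altogether,
\begin{equation}\label{eq:models}
s(\m M_{\R})^2\ge\frac4{9\rho^2},\qquad s(\m M_{\C})^2\ge\frac1{6\rho}.
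\end{equation}

\begin{example}[\textbf{Unit slices}]\label{ex:unit}
Let $\nu\in\{1,2\}$ be the number of frequencies with $\omega=-\omega$ modulo
$N_3$, and define $t>0$ by
\[
t^2\Bigl(\tfrac94\nu\rho^2+6(N_3-\nu)\rho\Bigr)=N_3 .
\]
At these $\nu$ frequencies put
$\widehat{\m A}_\omega=\frac32\rho t\,\m M_{\R}$. For $0<\omega<N_3/2$ put
$\widehat{\m A}_\omega=\sqrt{6\rho}\,t\,\m M_{\C}$, and let
$\widehat{\m A}_{-\omega}$ be its conjugate. By Fact~1, this defines a real
simple tensor whose horizontal slices have unit norm. By \eqref{eq:reduce} and
\eqref{eq:models}, $\sblock(\fm A)\ge t$. Hence
\[
\gamma\le t^{-2}\le6\Bigl(\rho+\frac{\rho^2}{N_3}\Bigr).
\]
So Theorem~\ref{thm:main}(a) is optimal up to an absolute constant for every
size.
\end{example}

\begin{example}[\textbf{Orthonormal columns}]\label{ex:orth}
The two columns of the matrix \eqref{eq:fan} are orthogonal and have squared
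norm $q/2$. Multiplying the rows of $\m M_{\R}$ in each plane by $\sqrt{2/q}$
therefore gives a matrix $\m Q$ with orthonormal columns. On each plane it has
$s^2\ge8/q^3$. Let $\fm A$ have first frontal slice $\m Q$ and all other
frontal slices zero. Every Fourier slice equals $\m Q$, so $\fm A$ is simple
and $\fm A^\top*\fm A=\fm I$. Every block has largest singular value at most
$1$, and thus
\[
\gamma\le\frac{27}{8}\rho^3,\qquad\kblock(\fm A)\ge\frac8{27}\rho^{-3}.
\]
So parts (b) and (d) of Theorem~\ref{thm:main} are optimal up to absolute
constants.
\end{example}

\begin{example}[\textbf{A fixed number of lateral slices}]\label{ex:fixed}
Place the rows \eqref{eq:fan}, with $q=N_1-N_2+2$, in the first coordinate
plane, and add the other $N_2-2$ coordinate vectors. Use this matrix as the
first frontal slice of $\fm A$, with all other frontal slices zero.

Suppose that a block contains $k$ rows from the plane. If $k\le1$, all of its
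nonzero singular values equal $1$. If $k\ge2$, these $k$ rows contribute
squared singular values $\mu_1\ge\mu_2$ with $\mu_1+\mu_2=k$, and any other
nonzero singular values equal $1$. By the Cauchy--Binet formula,
\[
\mu_1\mu_2\ge\binom k2\sin^2\frac\pi q\ge\frac{k^2}{q^2}.
\]
Since $1\le\mu_1\le k\le q$, we get $\min\{\mu_2,1\}/\mu_1\ge q^{-2}$.
Therefore $\kblock(\fm A)\ge N_1^{-2}=N_2^{-2}\rho^{-2}$. So the exponent in
Theorem~\ref{thm:main}(c) is optimal for fixed $N_2$, and part (d) is false
without a lower bound on $N_2$.
\end{example}

\section{Conclusion}\label{sec:concl}

For simple tensors with unit horizontal slices and $N_1\ge N_2\ge2$, the best
possible value of the constant $\gamma$ in the TGDBEK estimate is of order
$\rho+\rho^2/N_3$. The quadratic term is forced by the real Fourier slices, and
the linear term by the complex ones. On every simple tensor of such a size,
removing $\kblock$ from the estimate enlarges the gap $1-\alpha$ by a factor of
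at least $\frac2\pi\rho^2$. When $N_2\ge\rho^{11}$, the least possible factor
is of order $\rho^3$.

Two questions remain open.
\begin{enumerate}
\item \textbf{The intermediate range for $\kblock$.} For $N_2<\rho^{11}$, our
results place the best value between constant multiples of
$\max\{\rho^{-3},N_1^{-2}\}$ and $\rho^{-2}$. The exponent $11$ comes from
Fact~2 and Lemma~\ref{lem:loss}, and we do not expect it to be optimal.
\item \textbf{The exact constant for real slices.} If $N_2$ is even and $2\rho$
is an integer, then $s(\m M_{\R})^2=1-\cos(\pi/(2\rho))$. As $\rho\to\infty$,
the bound on $s^2$ from Lemma~\ref{lem:real} exceeds this by a factor tending
to $4/\pi$. Is $\m M_{\R}$ exactly optimal among simple real matrices of this
size with unit rows?
\end{enumerate}

\end{document}
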